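# Saturation and crossing in extremile scalar-on-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremile scalar-on-function regression fits $K$ basis scores to the $k$ nearest curves by least squares, with weights that grow with the rank of the response. We ask how far into the tail this fit can reach when $K\to\infty$. For Gaussian covariates and Cameron–Martin evaluation points, we find its limit at all fixed levels $\tau\ge 1/2$ and, under heavy tails, at all intermediate levels. As $\tau\to1$, the estimator is consistent if and only if $k(1-\tau)/K\to\infty$. At the boundary it underestimates the extremile by an explicit polylogarithm factor. Beyond the boundary it forgets $\tau$ and estimates the expected shortfall at level $1-K/k$. In symmetric models the estimates at levels $\tau$ and $\sqrt\tau$ start to cross when $k(1-\tau)$ is of order $K^{4/5}$, and we compute the limiting crossing probability. We also give corrected weights.

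## 1 Introduction

Extreme value analysis relies on intermediate levels, which lie far in the tail but are still exceeded by many observations. Estimates at such levels are the starting point of extrapolation, so it matters which functional a given procedure recovers there.

Quantiles (Koenker and Bassett, 1978) and expectiles (Newey and Powell, 1987) are the classical tail functionals in regression. Extremiles (Daouia, Gijbels and Stupfler, 2019) are expected maxima of independent copies of the response. Daouia, Gijbels and Stupfler (2022) estimate them by local linear least squares with rank-dependent weights. That paper and Chen, Ma and Sun (2023) also treat extreme levels, for covariates of fixed dimension.

With functional covariates, the dimension of the fit must grow. Building on Ferraty and Nagy (2022), Battagliola and Bladt (2024) regress on $K$ basis scores and let $K\to\infty$ at a fixed level $\tau$. They report crossing frequencies from simulations and leave $\tau\to1$ for future work. Their estimator combines two opposing mechanisms. The weights single out the largest responses, while the $K$ slopes fit the most heavily weighted observations almost exactly, which limits the influence of those observations on the intercept.

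In this paper we determine what the intercept estimates. We show that no response receives an effective weight above $1/K$. This gives the exact limit throughout the range $k(1-\tau)\to\infty$, where $k$ is the number of neighbours, however slowly $K$ diverges. In symmetric models it also leads to a central limit theorem and to a crossing threshold at $k(1-\tau)\asymp K^{4/5}$.

The ratio $k(1-\tau)/K$ is the analogue of the dimension-adjusted order, which Chernozhukov and Fernández-Val (2011) use as a rule of thumb in quantile regression. Bai et al. (2021) prove an under-coverage bias for quantile regression at fixed levels in proportional dimension. The transformation $w\mapsto w/(1+cw)$ behind our results goes back to Marchenko and Pastur (1967). See Pajor and Pastur (2009) for log-concave vectors and Lu and Li (2020) for response-dependent weights.

The closest matrix result is that of Dereziński et al. (2020), who approximate the expected residual projection when $K$ is below the stable rank of the weight matrix. For geometric spectra they observe numerically that the approximation persists beyond the stable rank, which is the regime needed here. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) give related dimension-free equivalents for ridge regression. We prove an entrywise approximation whose error depends only on the number of weights of moderate size, however large $K$ is in comparison. A separate positivity argument handles the dependence between scores and responses.

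Section 2 recalls the estimator, Section 3 states the results, and Section 4 discusses their scope. Assumptions and proofs are in the appendix.

## 2 Preliminaries

### 2.1 Conditional extremiles and expected shortfall

Let $Y\in\mathbb R$ and $X\in E=L^2(\mathcal S)$, and fix $x\in E$. Let $Q$ be the quantile function of $Y$ given $X=x$. For $\tau\in[1/2,1)$ put $r=\log(1/2)/\log\tau$ and $J_\tau(t)=rt^{r-1}$. The conditional extremile and expected shortfall are

$$
\xi_\tau(x)=\int_0^1Q(t)J_\tau(t)\,dt,\qquad \mathrm{ES}_{1-\kappa}(x)=\frac1\kappa\int_{1-\kappa}^1Q(t)\,dt .
$$

For integer $r$, the extremile is the expected maximum of $r$ copies of the response. Replacing $\tau$ by $\sqrt\tau$ doubles $r$, and $r\sim\log2/(1-\tau)$ as $\tau\to1$.

Suppose that $U(t)=Q(1-1/t)$ is regularly varying with index $\gamma\in(0,1)$ and that the conditional mean is finite. Then, as $\tau\to1$ and $\kappa\to0$,

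$$
\xi_\tau(x)\sim\Gamma(1-\gamma)U(r),\qquad \mathrm{ES}_{1-\kappa}(x)\sim\frac{U(1/\kappa)}{1-\gamma}. \tag{1}
$$

The first relation is in Daouia, Gijbels and Stupfler (2019), and the second is Karamata's theorem.

### 2.2 Local linear extremile regression with functional covariates

Let $(Y_i,X_i)_{i\le n}$ be independent copies of $(Y,X)$, and let $h$ be the distance from $x$ to its $(k+1)$th nearest covariate. We use the kernel $1_{[0,1)}$ and the bandwidth $h$ in both stages of the estimator of Battagliola and Bladt (2024).

Label the $k$ neighbours $(y_i,x_i)$ so that $y_1<\dots<y_k$. The estimated conditional distribution function equals $i/k$ at $y_i$. Hence the estimator $\hat\alpha_\tau$ is the intercept in

$$
\min_{\alpha,b_1,\dots,b_K}\ \sum_{i=1}^kw_i\Big\{y_i-\alpha-\sum_{j=1}^Kb_j\langle\phi_j,x-x_i\rangle\Big\}^2, \tag{2}
$$

where $w_i\propto i^{r-1}$ and $\phi_1,\dots,\phi_K$ are orthonormal.

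## 3 Saturation of the extremile estimator

The quantities $k$, $K$ and $\tau$ may depend on $n$. Conditions (A1)–(A5) are stated in Appendix A.2. The first three require a Gaussian covariate, a conditional density that is continuous in the covariate in a relative sense, and

$$
k/n\to0,\qquad K\to\infty,\qquad K\le k/2,\qquad k(1-\tau)\to\infty .
$$

Condition (A4) imposes a heavy tail of index $\gamma\in(0,1/2)$, and (A5) is a symmetry condition. No decay rate is imposed on the covariance eigenvalues, and no rate is imposed on $h$.

### 3.1 Setting and problem formulation

Let $\hat\alpha$ be the intercept in (2) for general deterministic weights $0<w_1\le\dots\le w_k$. Their scale is irrelevant, and we fix it by

$$
\sum_{i=1}^kp_i=K,\qquad p_i=\frac{w_i}{1+w_i}. \tag{3}
$$

Put $N=\sum_ip_i(1-p_i)$. We call the weights *admissible* if $N\to\infty$ and, for some constant $C_0$,

$$
\sum_{i=1}^k\min(w_i,w_i^{-1/10})\le C_0N. \tag{4}
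$$

This places no bound on $w_k/w_1$ or on $K/N$.

**Theorem 3.1 (Effective weights).** *Under (A1)–(A3), the weights $w_i\propto i^{r-1}$ are admissible. For any admissible weights,*

$$
\hat\alpha=\tilde\alpha+o_{\Pr}(\varsigma),\qquad \tilde\alpha=\frac1K\sum_{i=1}^kp_iy_i,\qquad \varsigma^2=\frac1K\,\mathbb E\Big(\sum_{i=1}^kp_iy_i^2\,\Big|\,h\Big).
$$

We write $\tilde\alpha_\tau$ when $w_i\propto i^{r-1}$. An extremile should give the largest response a weight close to $r/k$, whereas $p_i/K<1/K$. The relevant parameter is therefore

$$
\beta_n=\frac{rK}{k}.
$$

### 3.2 Asymptotic bias

**Theorem 3.2 (Proportional dimension).** *Assume (A1)–(A3) and $K/k\to\kappa$.*

1. *If $\tau$ is fixed and $\kappa=0$, then $\hat\alpha_\tau\to\xi_\tau(x)$ in probability.*
2. *If $\tau>1/2$ is fixed and $\kappa>0$, then, in probability,*
$$
\hat\alpha_\tau\to\frac1\kappa\int_0^1Q(t)\frac{cJ_\tau(t)}{1+cJ_\tau(t)}\,dt<\xi_\tau(x),
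$$
*where $c$ solves $\int_0^1cJ_\tau/(1+cJ_\tau)=\kappa$.*
3. *If $\tau\to1$ and $\kappa>0$, then $\hat\alpha_\tau\to\mathrm{ES}_{1-\kappa}(x)$ in probability.*

At intermediate levels the bias appears even when $K$ is negligible compared with $k$.

**Theorem 3.3 (Intermediate levels).** *Assume (A1)–(A4), $\tau\to1$, $K/k\to0$ and $\beta_n\to\beta\in[0,\infty]$. The following limits hold in probability.*

1. *If $\beta=0$, then $\hat\alpha_\tau/\xi_\tau(x)\to1$.*
2. *If $0<\beta<\infty$, then, with $\mathrm{Li}$ the polylogarithm,*
$$
\frac{\hat\alpha_\tau}{\xi_\tau(x)}\to\frac1{\beta\,\Gamma(1-\gamma)}\int_0^\infty\frac{u^{-\gamma}\,du}{1+e^u/(e^\beta-1)}=-\frac{\mathrm{Li}_{1-\gamma}(1-e^\beta)}{\beta}<1 .
$$
3. *If $\beta=\infty$, then $\hat\alpha_\tau/\mathrm{ES}_{1-K/k}(x)\to1$ and $\hat\alpha_\tau/\xi_\tau(x)\to0$.*

By passing to subsequences, relative consistency holds if and only if $k(1-\tau)/K\to\infty$. All levels with $1\ll k(1-\tau)\ll K$ give the same estimate to first order.

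### 3.3 Asymptotic variance and crossing

In the saturated regime, raising the level barely moves the estimate but still increases its variance. Put

$$
D=\frac kr,\qquad a=U(k/K),\qquad s=\frac{\gamma}{(1-\gamma)\sqrt{1-2\gamma}} .
$$

**Theorem 3.4 (Fluctuations under saturation).** *Assume (A1)–(A5), $K/k\to0$ and $\beta_n\to\infty$. Then*

$$
\frac{\sqrt D}{as}\begin{pmatrix}\hat\alpha_\tau-\tilde\alpha_\tau\\ \hat\alpha_{\sqrt\tau}-\tilde\alpha_{\sqrt\tau}\end{pmatrix}\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}1&4/\pi\\4/\pi&2\end{pmatrix}\right).
$$

The gap between the two centring terms is of order $a(D/K)^2$, while the noise is of order $aD^{-1/2}$. They balance at $D\asymp K^{4/5}$.

**Theorem 3.5 (Crossing probability).** *Assume (A1)–(A5), $\tau\to1$, $K/k\to0$ and $D/K^{4/5}\to\lambda\in[0,\infty]$. Then, with $\Phi$ the standard normal distribution function,*

$$
\Pr\big(\hat\alpha_{\sqrt\tau}<\hat\alpha_\tau\big)\to\Phi\left(-\frac{\pi^2(1-\gamma)\sqrt{1-2\gamma}}{8\sqrt{3-8/\pi}}\ \lambda^{5/2}\right).
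$$

The results for intermediate levels are summarized below.

| Range of $k(1-\tau)$ | Functional estimated | Limiting crossing probability |
|---|---|---|
| $k(1-\tau)\gg K$ | $\xi_\tau(x)$ | $0$ |
| $K^{4/5}\ll k(1-\tau)\ll K$ | $\mathrm{ES}_{1-K/k}(x)$ | $0$ |
| $1\ll k(1-\tau)\ll K^{4/5}$ | $\mathrm{ES}_{1-K/k}(x)$ | $1/2$ |

In the middle range the two estimates are correctly ordered, although each is a vanishing fraction of its target. Absence of crossing is therefore no evidence of consistency.

### 3.4 Extremile estimator based on corrected weights

The map $w\mapsto w/(1+w)$ can be inverted as long as the desired effective weights stay below $1/K$. Put

$$
p_i^*=\frac{K\,i^{r-1}}{\sum_{j\le k}j^{r-1}}\le\beta_n,\qquad w_i^*=\frac{p_i^*}{1-p_i^*},
$$

and let $\hat\alpha_\tau^*$ be the intercept in (2) with weights $w_i^*$.

**Theorem 3.6 (Corrected weights).** *Assume (A1)–(A3) and $\limsup\beta_n<1$. For fixed $\tau$, $\hat\alpha^*_\tau\to\xi_\tau(x)$ in probability. If $\tau\to1$ and (A4) holds, then $\hat\alpha^*_\tau/\xi_\tau(x)\to1$ in probability.*

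The correction uses no estimate of the tail index. It cannot be extended to $\beta_n\to\beta>1$, because then $p_k^*>1$ eventually.

## 4 Conclusion

A local linear fit on $K$ scores averages over at least about $K$ responses, whichever admissible weights are used. This restriction can matter at ordinary levels. In the growth data analysed by Battagliola and Bladt (2024) there are 39 boys, and $r\approx6.6$ at $\tau=0.9$, so $\beta_n>K/6$ for any bandwidth. Their evaluation points are the mean curve and its shifts along an eigenfunction, whose population versions are of the type allowed in (A1). Our results are asymptotic, and we have not reanalysed these data.

Several cases remain open. We use a uniform kernel and a deterministic basis. The evaluation points in (A1) are dense in $E$ but do not include typical sample curves, so Theorem 3.5 does not describe the in-sample crossing frequencies of Battagliola and Bladt. Theorems 3.4 and 3.5 also require symmetry, which the other results do not.

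## Appendix A. Proofs

### A.1 Notation for proofs

Given $h$, the unordered neighbours are independent draws from the law of $(Y,X)$ given $\|X-x\|<h$. Also $h\to0$ in probability. It therefore suffices to prove each statement conditionally on $h$, along an arbitrary deterministic sequence $h\to0$.

The intercept is unchanged by an invertible linear map of the scores. Let $Z_i\in\mathbb R^K$ be the score vector of $x_i$ after the map chosen in Lemma A.1. Let $\mathbf Z$ have rows $Z_i^\top$, and put $W=\operatorname{diag}(w_i)$. For $I\subset\{1,\dots,k\}$ define

$$
G^{(I)}=\Big(\sum_{i\notin I}w_iZ_iZ_i^\top\Big)^{-1},\qquad T_l^{(I)}=\operatorname{tr}\big[(G^{(I)})^l\big],\qquad q_i=Z_i^\top G^{(i)}Z_i .
$$

Empty superscripts are omitted. The inverses exist almost surely for $|I|\le N$, since the rows have densities and $k-K\ge N$. Each $T_l^{(I)}$ increases with $I$.

The matrix $M=W-W\mathbf ZG\mathbf Z^\top W$ satisfies

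$$
v^\top Mv=\min_b\sum_iw_i(v_i-Z_i^\top b)^2,\qquad \hat\alpha=\frac{\mathbf 1^\top My}{\mathbf 1^\top M\mathbf 1}. \tag{5}
$$

The Woodbury identity gives

$$
M_{II}=\big(W_{II}^{-1}+\mathbf Z_IG^{(I)}\mathbf Z_I^\top\big)^{-1},\qquad G^{(I)}-G=G^{(I)}\mathbf Z_I^\top M_{II}\mathbf Z_IG^{(I)} . \tag{6}
$$

Taking $I=\{i\}$, and recalling that the leverages sum to $K$, we have

$$
M_{ii}=\frac{w_i}{1+w_iq_i},\qquad GZ_i=\frac{G^{(i)}Z_i}{1+w_iq_i},\qquad \sum_i\frac{w_iq_i}{1+w_iq_i}=K. \tag{7}
$$

Fix $\Lambda\ge1$ with $C_0\Lambda^{-9/10}\le1/4$, and let $\mathcal H=\{i:w_i>\Lambda\}$. By (4), $\sum_{\mathcal H}(1-p_i)\le N/4$. Since $K-|\mathcal H|=\sum_{\mathcal H^c}p_i-\sum_{\mathcal H}(1-p_i)$, it follows that

$$
\sum_{i\notin\mathcal H}p_i(1-p_i)\ge\frac{3N}4,\qquad K-|\mathcal H|\ge\frac N2,\qquad \sum_{i\notin\mathcal H}w_i\le(1+\Lambda)^2N. \tag{8}
$$

We write $\mathbb E_y$ for expectation given the responses and $\mathbb E_i$ for integration over $Z_i$ alone. We write $V=O_*(b)$ if, for every $m$, $(\mathbb E_y|V|^m)^{1/m}\le C_mb$ once $N\ge N_m$. Such bounds are uniform in the responses and in the indices. Constants may depend on $C_0$ and on a fixed bound for $|I|$. By Hölder's inequality, these bounds can be multiplied.

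### A.2 Assumptions

**(A1)** $X$ is Gaussian with mean $\mu$ and injective covariance operator $\mathcal C$, and $x-\mu\in\mathcal C^{1/2}E$. The functions $\phi_j$ are deterministic.

**(A2)** $\mathbb E(Y^2\mid X=x)<\infty$. For $u$ near $x$, $Y$ has a conditional density $f(\cdot|u)$ with
$$
|f(y|u)-f(y|x)|\le\omega(\|u-x\|)\,f(y|x)\quad\text{for all }y,
$$
where $\omega(t)\downarrow0$ as $t\downarrow0$.

**(A3)** $k/n\to0$, $K\to\infty$, $K\le k/2$, $\tau\ge1/2$ and $k(1-\tau)\to\infty$.

**(A4)** $f(\cdot|x)$ is regularly varying at $+\infty$ with index $-1-1/\gamma$, where $0<\gamma<1/2$.

**(A5)** $x=\mu$, and $f(\cdot|x+u)=f(\cdot|x-u)$ for small $u$.

For example, let $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is an independent Student variable with more than two degrees of freedom. Then (A2) and (A4) hold whenever $m$ and $\sigma>0$ are continuous at $x$. Condition (A5) holds at $x=\mu$ if both functions are even about $\mu$.

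By (A2), the density $f_h$ of a neighbour's response satisfies $|f_h-f(\cdot|x)|\le\omega(h)f(\cdot|x)$. We denote its distribution function by $F_h$.

### A.3 Technical lemmas

Conditions (A1)–(A3) are in force throughout. In Lemmas A.3–A.5 the weights are admissible.

#### The local design

**Lemma A.1.** *After an invertible linear map of the scores, there is a symmetric log-concave law $\nu$ on $\mathbb R^K$, with identity covariance, for which the following holds. Given the responses, the $Z_i$ are independent with $\nu$-densities $\rho(y_i,\cdot)$, and*
$$
\eta:=\sup_y\|\rho(y,\cdot)-1\|_{L^2(\nu)}\to0 .
$$
*Under (A5), each $\rho(y,\cdot)$ is even.*

*Proof.* Let $\nu_h$ be the law of $X-\mu$ given $\|X-\mu\|<h$. It is symmetric and log-concave. By the Cameron–Martin formula, the law of $X-x$ given $\|X-x\|<h$ has $\nu_h$-density $g_h\propto e^{-\ell}$, where $\ell$ is a measurable linear functional.

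Given $\epsilon>0$, write $\ell=\ell_0+\ell_1$ with $\ell_0$ continuous and $\operatorname{Var}\ell_1(X-\mu)\le\epsilon^2$. The Khatri–Šidák inequality states that a symmetric slab and a symmetric convex set are positively correlated under a centred Gaussian law. Hence, under $\nu_h$, the variable $|e^{-\ell}-1|$ is stochastically smaller than $\exp(\|\ell_0\|h+\epsilon|\mathcal N(0,1)|)-1$. Letting $h\to0$ and then $\epsilon\to0$ gives $\|g_h-1\|_{L^2(\nu_h)}\to0$.

Conditioning also on $Y=y$ multiplies $g_h(u)$ by $f(y|x+u)/f_h(y)$, which tends to one uniformly. Under (A5), $g_h=1$ and this factor is even.

The image of $\nu_h$ under the score map is symmetric and log-concave. It has a density because $\mathcal C$ is injective. Standardize it to obtain $\nu$. Passing to an image measure replaces a density by a conditional expectation, which does not increase its $L^2$ distance from one. ∎

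From now on we assume $\eta\le1$.

**Lemma A.2.** *Let $B$ be a deterministic $K\times K$ matrix and let $i\ne j$.*

1. *$Z_i^\top BZ_i-\operatorname{tr}B$ and $Z_i^\top BZ_j$ are $O_*(\|B\|_{HS})$. Moreover, $|\mathbb E_iZ_i^\top BZ_i-\operatorname{tr}B|\le C\eta\|B\|_{HS}$.*
2. *If $B\ne0$ is positive semidefinite, then $\mathbb E_i(Z_i^\top BZ_i/\operatorname{tr}B)^{-1/5}\le C$.*
3. *If $m$ is a positive integer and $\Pi$ is an orthogonal projection of rank $d>4m$, then $\mathbb E_i|\Pi Z_i|^{-2m}\le C_md^{-m}$.*

*Proof.* We use two external results. The first is Theorem 1.2 of Letwin (2026): for a centred log-concave vector $Z$ with identity covariance and a symmetric matrix $B$,
$$
\operatorname{Var}(Z^\top BZ)\le8\operatorname{tr}B^2 .
$$
Any universal constant suffices here, so Theorem 1.1 of Bizeul, Klartag and Lehec (2026) may be used instead. The second is from Carbery and Wright (2001): for a nonzero polynomial $g$ of degree at most two and a log-concave law $\nu$,
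$$
\|g\|_{L^m(\nu)}\le C_m\|g\|_{L^1(\nu)},\qquad \nu\big(|g|\le t\|g\|_{L^1(\nu)}\big)\le Ct^{1/2},
$$
with constants independent of the dimension.

Cauchy–Schwarz transfers these bounds from $\nu$ to the law of $Z_i$. This proves part 2 and, after symmetrizing $B$, the claims about quadratic forms. For the bilinear form, apply the quadratic bound to $BZ_jZ_j^\top B^\top$ and then to $B^\top B$.

For part 3, choose $\lfloor d/(4m+1)\rfloor$ mutually orthogonal subspaces of dimension $4m+1$ in the range of $\Pi$. The marginal of $\nu$ on each is log-concave with identity covariance, so its density is bounded in terms of $m$. Its norm therefore has a bounded moment of order $-4m$. Jensen's inequality over the subspaces gives $\int|\Pi z|^{-4m}d\nu\le C_md^{-2m}$, and Cauchy–Schwarz completes the proof. ∎

#### The residual matrix

**Lemma A.3.** *For $|I|$ bounded and $l=1,2,3$, we have $T_l^{(I)}=O_*(N^{1-l})$.*

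*Proof.* Put $\delta=1/10$ and $\check w_i=\min(w_i,w_i^{-\delta})$. We work with the rows in $I$ deleted, where $|I|\le N/8$, and suppress $I$ from the notation. The identities (7) remain valid. Put $\theta_{i,l}=Z_i^\top(G^{(i)})^lZ_i/T_l^{(i)}$, so that $\mathbb E_i\theta_{i,l}^{-2\delta}\le C$.

For every $q>0$,
$$
\frac{w_iq}{1+w_iq}-p_i\ \ge\ \frac12p_i(1-p_i)-2\check w_iq^{-\delta}.
$$
Indeed, for $q\ge2$ the left side is at least $p_i(1-p_i)/2$. For $q<2$ it is at least $-\min\{w_i,(w_iq)^{-\delta}\}\ge-\check w_i(2/q)^\delta$, while $p_i(1-p_i)\le\check w_i(2/q)^\delta$.

Take $q=q_i$ and sum over $i\notin I$. By (3) and (7), the left sides sum to at most $|I|$. Hence $\sum_i\check w_iq_i^{-\delta}\ge N/8$. Since $q_i\ge\theta_{i,1}T_1$, for every $u\ge0$ we get
$$
T_1^{u+\delta}\le\frac8N\sum_i\check w_i\,\theta_{i,1}^{-\delta}\,\big(T_1^{(i)}\big)^u .
$$
Integrating first over $Z_i$ and using (4) gives
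$$
\mathbb E_yT_1^{u+\delta}\le C\max_i\mathbb E_y\big(T_1^{(i)}\big)^u .
$$
Each application lowers the exponent by $\delta$ and deletes one more row. Thus $10m$ applications bound the $m$th moment, which proves the case $l=1$.

Now let $l\in\{2,3\}$ and assume the result for smaller $l$. We have $G\succeq G^{(i)}/(1+w_iq_i)$ and $1+w_iq_i\le(1+w_i)(1+q_i)$. Together with (7), this gives
$$
T_{l-1}=\sum_iw_iZ_i^\top G^lZ_i\ \ge\ T_l\sum_ip_i(1-p_i)^2\frac{\theta_{i,l}}{(1+q_i)^3}.
$$
By (8), $\sum_{i\notin I}p_i(1-p_i)^2\ge N/C$. Let $\pi_i$ be these coefficients normalized to sum to one, and put
$$
S=N^{l-1}T_l,\qquad V=(1+N^{l-2}T_{l-1})(1+T_1)^3 .
$$
A harmonic mean is at most the power mean of order $\delta$, so
$$
S^\delta\le C\sum_i\pi_i\Big\{N^{l-2}T_{l-1}^{(i)}(1+q_i)^3/\theta_{i,l}\Big\}^\delta .
$$
By Cauchy–Schwarz and Lemma A.2, the $\mathbb E_i$-expectation of the $i$th power on the right is at most $C(V^{(i)})^\delta$. Since $S\le S^{(i)}$ and $V\le V^{(i)}$, for all $u,t\ge0$ we obtain
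$$
\mathbb E_y\big[S^{u+\delta}V^t\big]\le C\max_i\mathbb E_y\big[(S^{(i)})^u(V^{(i)})^{t+\delta}\big].
$$
Iterate until the exponent of $S$ is zero. The remaining moment of $V$ is bounded by the induction hypothesis. ∎

**Lemma A.4.** *Let $|I|$ be bounded and put $R=\mathbf Z_IG^{(I)}\mathbf Z_I^\top-\mathrm{Id}$. Then*
$$
\operatorname{tr}(G^{(I)}-G)=O_*(N^{-1}),\qquad T_1=1+O_*(N^{-1/2}),\qquad \|R\|=O_*(N^{-1/2}). \tag{9}
$$
*For $i,j\in I$,*
$$
M_{ij}=p_i1_{i=j}-p_ip_jR_{ij}+O_*(p_ip_j/N). \tag{10}
$$
*Moreover, the bound $M_{ii}=O_*(1)$ for $i\in\mathcal H$ remains valid if the weights in $\mathcal H$ are increased arbitrarily.*

*Proof.* We first show $M_{ii}=O_*(p_i)$. For $i\notin\mathcal H$ this follows from $M_{ii}\le w_i$. For $i\in\mathcal H$, let $\Pi$ project onto the orthogonal complement of $\{Z_j:j\in\mathcal H,\ j\ne i\}$. Its rank is at least $N/2$ by (8). In (5), take $v$ to be the $i$th coordinate vector and $b=\Pi Z_i/|\Pi Z_i|^2$. All residuals in $\mathcal H$ vanish, so
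$$
M_{ii}\le\sum_{j\notin\mathcal H}w_j(Z_j^\top b)^2=O_*(1)
$$
by (8) and Lemma A.2. This bound does not involve the weights in $\mathcal H$, which proves the last assertion.

Since $M$ is positive semidefinite, $\|M_{II}\|=O_*(1)$. The first bound in (9) now follows from (6) and Lemmas A.2 and A.3. The same lemmas then give $q_i-T_1=O_*(N^{-1/2})$. Subtracting (3) from the last identity in (7) yields
$$
\sum_i(1-p_i)M_{ii}(q_i-1)=0 .
$$
Since $M_{ii}\ge p_i/(1+q_i)$, Jensen's inequality gives
$$
\frac N{\sum_i(1-p_i)M_{ii}}\le\sum_i\frac{p_i(1-p_i)}N(1+q_i)=O_*(1).
$$
Writing $q_i-1=(T_1-1)+(q_i-T_1)$, we conclude that $T_1-1=O_*(N^{-1/2})$. The bound on $R$ follows from Lemmas A.2 and A.3.

Finally, put $P=\operatorname{diag}(p_i)_{i\in I}$. By (6),
$$
M_{II}=(P^{-1}+R)^{-1}=P-PRP+PRM_{II}RP,
$$
which proves (10). ∎

The entrywise errors in (10) are too large to be summed in absolute value. The next lemma obtains cancellation from the near-symmetry of the rows and controls the remainder by positivity.

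**Lemma A.5.** *Let $v_i=g(y_i)$, where $g\ne0$ is a deterministic affine function that may depend on $n$. Put $\Delta=\mathbb E\sum_ip_iv_i^2$. Then*
$$
v^\top Mv=\sum_ip_iv_i^2+o_{\Pr}(\Delta).
$$

*Proof.* Define
$$
\epsilon(y,z)=\frac{\rho(y,z)-\rho(y,-z)}{\rho(y,z)+\rho(y,-z)},\qquad \epsilon_i=\epsilon(y_i,Z_i).
$$
Then $|\epsilon_i|\le1$, and the symmetry of $\nu$ gives $\mathbb E_y|\epsilon_i|\le\eta$. Write $v=v'+v''$ with $v_i''=\epsilon_iv_i$.

*The term $v'$.* Let $\sigma_i$ be the sign of the first coordinate of $Z_i$. Given the responses and the vectors $\sigma_iZ_i$, the signs are independent with means $m_i=\epsilon(y_i,\sigma_iZ_i)=\sigma_i\epsilon_i$. Under this conditioning the numbers $\sigma_i\sigma_jM_{ij}$ are fixed. For $i<j$ the terms
$$
M_{ij}v_i'v_j'=(\sigma_i\sigma_jM_{ij})\,v_iv_j\,(\sigma_i-m_i)(\sigma_j-m_j)
$$
are therefore centred and mutually orthogonal. By (10), their sum has conditional second moment at most $CN^{-1}(\sum_ip_iv_i^2)^2$ given the responses. For the diagonal terms,
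$$
\mathbb E_y|M_{ii}(1-\epsilon_i)^2-p_i|\le Cp_i(N^{-1/2}+\eta).
$$
Hence $v'^\top Mv'=\sum_ip_iv_i^2+o_{\Pr}(\Delta)$.

*The term $v''$.* The map $v\mapsto(v^\top Mv)^{1/2}$ is a seminorm. It thus suffices to show that the restrictions of $v''$ to $\mathcal H^c$ and to $\mathcal H$ each have quadratic form $o_{\Pr}(\Delta)$. For the first, taking $b=0$ in (5) bounds the expectation by $(1+\Lambda)\eta\Delta$.

For the second, raise all weights in $\mathcal H$ to $w_k$, and mark the resulting matrices with a bar. By (5), $\bar M\succeq M$. The set $\mathcal H$ consists of the highest ranks. Thus, given the pairs $(y_i,Z_i)$ outside $\mathcal H$, the pairs inside it are independent and identically distributed once they are listed in random order. The form $\sum_{i,j\in\mathcal H}\bar M_{ij}v_i''v_j''$ does not depend on their order.

In this random labelling, fix distinct $i,j\in\mathcal H$ and condition on all other pairs. Put $d(z)=w_k^{-1}+z^\top\bar G^{(ij)}z$. Inverting the $2\times2$ matrix in (6) gives
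$$
-\bar M_{ij}=\sum_{l\ge0}\frac{(Z_i^\top\bar G^{(ij)}Z_j)^{2l+1}}{\{d(Z_i)d(Z_j)\}^{l+1}} .
$$
By the Schur product theorem, this is a positive semidefinite kernel in $(Z_i,Z_j)$. It is bounded by $w_k$. The pairs $(Z_i,v_i'')$ and $(Z_j,v_j'')$ are conditionally independent with the same law, so $\mathbb E\bar M_{ij}v_i''v_j''\le0$.

Return to the labelling by rank. By the last assertion of Lemma A.4, Cauchy–Schwarz, and $p_i\ge1/2$ on $\mathcal H$,
$$
\mathbb E\sum_{i,j\in\mathcal H}M_{ij}v_i''v_j''\le\mathbb E\sum_{i\in\mathcal H}\bar M_{ii}\epsilon_i^2v_i^2\le C\sqrt\eta\,\Delta .\qquad∎
$$

#### Rank weights and order statistics

Put $t_i=(i-k+K)/D$ and $\psi(t)=1/(1+e^{-t})$. By (A3), $D\to\infty$.

**Lemma A.6.** *The weights $w_i\propto i^{r-1}$ are admissible. If $\beta_n\to\infty$, then*
$$
|p_i-1_{t_i>0}|\le Ce^{-|t_i|/2}.
$$
*If also $K/k\to0$, then $p_i-\psi(t_i)\to0$ uniformly on bounded ranges of $t_i$.*

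*Proof.* The indices with $w_i\le3$ contribute at most $16N$ to (4). If there are no others, then $N\ge K/4$ and admissibility follows.

Otherwise, let $j$ be the first index with $w_j>3$. By (3) and $K\le k/2$, we have $j>k/3$. For $i\ge j$ we have $w_i\ge e^{(r-1)(i-j)/k}$, so
$$
\sum_{i\ge j}w_i^{-1/10}\le\min\Big\{k,\ 1+\frac{10k}{r-1}\Big\}\le CD .
$$
For $j-D/6\le i\le j$ we have $|\log(w_i/w_j)|\le1$. Since $w_{j-1}\le3<w_j$, these weights lie in $[3/e,3e]$. Thus $N\ge D/C$, which proves admissibility.

Now let $\beta_n\to\infty$, so that $r\to\infty$, and write $w_i=(i/i_0)^{r-1}$. Eventually $i_0\le k$, since otherwise $K\le\sum_iw_i\le1+D$. Hence
$$
|p_i-1_{i>i_0}|\le e^{-|\log w_i|}\le e^{-|i-i_0|/(2D)}.
$$
Summing gives $i_0=k-K+O(D)$, and the stated bound follows.

If $K/k\to0$, then $i_0\sim k$, so $\log w_i=(i-i_0)/D+o(1)$ whenever $i-i_0=O(D)$. By dominated convergence,
$$
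\frac1D\sum_i(p_i-1_{i>i_0})\to\int_{\mathbb R}\{\psi(t)-1_{t>0}\}\,dt=0 .
$$
Thus $i_0=k-K+o(D)$, which proves the last claim. ∎

**Lemma A.7.** *Assume (A4). Let $m\to\infty$, $m/k\to0$ and $b=U(k/m)$. Let $0\le c_1\le\dots\le c_k\le C$ be deterministic. Suppose that the functions $\bar c(t)=c_{k-\lfloor mt\rfloor}1_{t<k/m}$ converge to $c_\infty$ in $L^1(0,\infty)$. Then, for $l=1,2$,*
$$
\frac1m\sum_ic_i(y_i/b)^l\to\int_0^\infty c_\infty(t)\,t^{-l\gamma}\,dt\quad\text{in probability}.
$$
*For $l=2$ the left side has bounded mean, and $\max_ic_iy_i^2=o_{\Pr}(mb^2)$.*

*Proof.* By Chebyshev's sum inequality,
$$
\frac1m\sum_ic_i(y_i^-)^2\le\Big(\frac1m\sum_ic_i\Big)\Big(\frac1k\sum_i(y_i^-)^2\Big).
$$
The right side has bounded mean and $b\to\infty$, so negative responses are negligible.

Put $\bar y(t)=y^+_{k-\lfloor mt\rfloor}/b$. For fixed $u>0$, the number of responses above $ub$ is binomial with mean asymptotic to $mu^{-1/\gamma}$. Hence $\bar y(t)\to t^{-\gamma}$ in probability, locally uniformly on $(0,\infty)$.

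For $\epsilon\in(0,1]$, truncate at $b_\epsilon=U(k/(\epsilon m))$. Karamata's theorem gives
$$
\mathbb E\int_0^\epsilon\bar y^2\,dt\le\frac{\epsilon b_\epsilon^2}{b^2}+\frac k{mb^2}\int_{b_\epsilon}^\infty y^2f_h(y)\,dy\le C\epsilon^{1-2\gamma}+o(1).
$$
For $t\ge1$ we have $\bar y(t)^2\le\int_0^1\bar y^2$. These two bounds control $\int\bar c\,\bar y^l$ outside $[\epsilon,1/\epsilon]$, and prove the convergence and the bound on the mean. The last claim follows because $(y_k^+)^2/(mb^2)\le\int_0^\epsilon\bar y^2$ once $m\ge1/\epsilon$. ∎

### A.4 Proofs of main theorems

**Proof of Theorem 3.1.** Admissibility is proved in Lemma A.6. Lemma A.5 with $g=1$ gives $\mathbf 1^\top M\mathbf 1=K\{1+o_{\Pr}(1)\}$. Applying it with $g(y)=\varsigma+y$ and $g(y)=\varsigma-y$, and subtracting, gives
$$
\mathbf 1^\top My=K\tilde\alpha+o_{\Pr}(K\varsigma).
$$
Since $\tilde\alpha=O_{\Pr}(\varsigma)$, the result follows from (5). ∎

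**Proof of Theorem 3.2.** By (A2) and the law of large numbers, the empirical quantile function $t\mapsto y_{\lceil kt\rceil}$ converges to $Q$ in $L^1(0,1)$, in probability. In each case we show that the densities $t\mapsto(k/K)p_{\lceil kt\rceil}$ are bounded and converge almost everywhere. Then $\varsigma=O(1)$, and Theorem 3.1 gives the limit.

For fixed $\tau$, write $w_i=c_nJ_\tau(i/k)$. The map $c\mapsto\int_0^1cJ_\tau/(1+cJ_\tau)$ increases continuously and strictly from $0$ to $1$. If $\kappa=0$, then (3) forces $c_n\to0$, and the limiting density is $J_\tau$. If $\kappa>0$, then $c_n\to c$, and the limiting density is $\kappa^{-1}cJ_\tau/(1+cJ_\tau)$. For $\tau>1/2$, its ratio to $J_\tau$ is strictly decreasing. Since $Q$ is strictly increasing, this gives the strict inequality.

In case 3 we have $\beta_n\to\infty$, and Lemma A.6 gives the limiting density $\kappa^{-1}1_{t>1-\kappa}$. ∎

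**Proof of Theorem 3.3.** We apply Lemma A.7 with $c_i=mp_i/K$, for a choice of $m$ made below. It gives $\varsigma=O(U(k/m))$, so Theorem 3.1 yields
$$
\frac{\hat\alpha_\tau}{U(k/m)}\to\int_0^\infty c_\infty(t)\,t^{-\gamma}\,dt . \tag{11}
$$
To identify $c_\infty$ we use $w_{k-j}=w_k(1-j/k)^{r-1}$. The bound $(1-j/k)^{r-1}\le e^{-j/(2D)}$ justifies dominated convergence.

If $\beta=0$, take $m=D$. Since $K=o(D)$, (3) forces $w_k\to0$. Thus $c_\infty(t)=e^{-t}$, and (1) gives the claim.

If $0<\beta<\infty$, take $m=K$. For $z>0$ we have $\int_0^\infty(1+e^{\beta t}/z)^{-1}dt=\beta^{-1}\log(1+z)$. Hence (3) forces $w_k\to e^\beta-1$, and
$$
c_\infty(t)=\frac1{1+e^{\beta t}/(e^\beta-1)} . \tag{12}
$$
By (1), $\xi_\tau(x)\sim\Gamma(1-\gamma)\beta^\gamma U(k/K)$. Substituting $u=\beta t$ in (11) gives the stated integral, which is the standard integral representation of the polylogarithm. The probability density $\beta^{-1}c_\infty(u/\beta)$ has a strictly increasing ratio to $e^{-u}$, so the limit is less than one.

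If $\beta=\infty$, take $m=K$. Lemma A.6 gives $c_\infty=1_{(0,1)}$. The claims follow from (1) and $U(r)/U(k/K)\to\infty$. ∎

**Proof of Theorem 3.4.** Primes now refer to the level $\sqrt\tau$. By Lemma A.6, $N\sim D$ and $N'\sim D/2$, and
$$
\frac1D\sum_ip_i(1-p_i')\to\int_{\mathbb R}\psi(t)\{1-\psi(2t)\}\,dt=\int_0^\infty\frac{du}{(1+u)(1+u^2)}=\frac\pi4 . \tag{13}
$$

Put $e_i=(y_i-\tilde\alpha_\tau)/a$, so that $\sum_ip_ie_i=0$ and
$$
\frac{\hat\alpha_\tau-\tilde\alpha_\tau}{a}=\{1+o_{\Pr}(1)\}\frac{\mathbf 1^\top Me}{K}.
$$
Apply Lemma A.7 with $m=K$ to $p_i$, $p_i'$ and their products. In probability,
$$
\frac1K\sum_ip_ip_i'\to1,\qquad \frac1K\sum_ip_ip_i'e_i\to0,\qquad \frac1K\sum_ip_ip_i'e_ie_i'\to\frac1{1-2\gamma}-\frac1{(1-\gamma)^2}=s^2 . \tag{14}
$$
The same holds for every other placement of the primes. The lemma also shows that the numbers
$$
u_i=K^{-1/2}\{p_i(1+|e_i|)+p_i'(1+|e_i'|)\}
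$$
satisfy $\max_iu_i\to0$ in probability. Passing to subsequences, we may condition on the responses and assume that all these limits hold, so that $\sum_iu_i^2=O(1)$.

*Step 1: the diagonal is negligible.* This is a simple instance of fluctuation averaging (see Erdős, Knowles and Yau, 2013). By (10),
$$
\sum_iM_{ii}e_i=-\sum_ip_i^2e_i(q_i-1)+O_*(K/N).
$$
Put $\chi_i=q_i-\mathbb E_iq_i=O_*(N^{-1/2})$. Lemmas A.2–A.4 give
$$
q_i-1=(T_1-1)+\chi_i+O_*(\eta N^{-1/2}+N^{-1}).
$$
By (9) and (14), the first and last terms contribute $o_{\Pr}(K/\sqrt N)$.

For $j\ne i$, replacing $G^{(i)}$ by $G^{(ij)}$ changes $\chi_i$ by $O_*(1/N)$, by (9). The new variable does not depend on $Z_j$, so it is orthogonal to $\chi_j$. Hence $\mathbb E_y\chi_i\chi_j=O(N^{-3/2})$, and
$$
\mathbb E_y\Big(\sum_ip_i^2e_i\chi_i\Big)^2=O\big(K/N+K^2N^{-3/2}\big)=o(K^2/N).
$$
Thus $\sum_iM_{ii}e_i=o_{\Pr}(K/\sqrt D)$, and likewise at the second level.

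*Step 2: mixed traces.* By Lemma A.3, $\|G^{(I)}\|_{HS}=O_*(N^{-1/2})$ and $\|G^{(I)}\|=O_*(N^{-2/3})$, and likewise for $G'^{(I)}$. By (9), deleting a bounded number of rows changes $\operatorname{tr}(GG')$ by $O_*(N^{-5/3})$. Using (7), (10) and Lemma A.2,
$$
\begin{aligned}
T_1'=\sum_iw_iZ_i^\top G'GZ_i&=\sum_i\frac{M_{ii}M_{ii}'}{w_i'}\,Z_i^\top G'^{(i)}G^{(i)}Z_i\\
&=\sum_ip_i(1-p_i')\big\{\operatorname{tr}(GG')+O_*(N^{-7/6})\big\}.
\end{aligned}
$$
The same computation applies when the two levels coincide. By (9) and (13), for $|I|$ bounded and in every $L^m$,
$$
D\operatorname{tr}(G^{(I)}G^{(I)})\to1,\qquad D\operatorname{tr}(G^{(I)}G'^{(I)})\to\frac4\pi,\qquad D\operatorname{tr}(G'^{(I)}G'^{(I)})\to2 . \tag{15}
$$

*Step 3: moments.* Put $\Xi=\sqrt D\,K^{-1}\sum_{i\ne j}M_{ij}e_j$, and define $\Xi'$ likewise. Expand a mixed moment of $(\Xi,\Xi')$ of order $m$ as a sum over $m$ directed edges $(i,j)$, each carrying one of the two levels. Let $I$ be the set of their endpoints. By (10), each term is $O(\prod_{i\in I}u_i^{\deg i})$.

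Under (A5), each $Z_i$ is symmetric. Changing its sign changes the signs of the off-diagonal entries of $M$ and $M'$ in row and column $i$, and nothing else. Terms with a vertex of odd degree therefore vanish. The remaining terms with a vertex of degree at least four sum to $O(\max_iu_i^2)=o(1)$.

What is left are disjoint unions of cycles. By (10), in these terms we may replace $M_{ij}$ by $-p_ip_jZ_i^\top G^{(I)}Z_j$, and similarly for $M'_{ij}$, at a total cost $O(N^{-1/2})$. Put $\Sigma_i=\mathbb E_iZ_iZ_i^\top$, so that $\|\Sigma_i-\mathrm{Id}\|\le C\eta$ by Lemma A.2. On integrating over the rows in $I$, a cycle of length $l$ produces the factor
$$
(-1)^lD^{l/2}\operatorname{tr}(\Sigma_{i_1}G_1\cdots\Sigma_{i_l}G_l),\qquad G_1,\dots,G_l\in\{G^{(I)},G'^{(I)}\}.
$$
For $l\ge3$, Hölder's inequality for Schatten norms and the bound on $T_3^{(I)}$ show that this is $O_*(N^{-l/6})$. For $l=2$ it equals $D\operatorname{tr}(G_1G_2)+O_*(\eta)$, which converges by (15).

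Only pairings of the edges survive. Because $\max_iu_i\to0$, we may drop the requirement that their endpoints be distinct. For a pair of edges, the sum of the deterministic coefficients over both endpoints and both relative orientations is
$$
\frac1{K^2}\Big\{\sum_ip_ip_i'\sum_jp_jp_j'e_je_j'+\sum_ip_ip_i'e_i'\sum_jp_jp_j'e_j\Big\}\to s^2,
$$
with primes placed according to the levels of the two edges. Hence all mixed moments converge to those given by Wick's formula for $s^2$ times the stated covariance matrix. The method of moments and Step 1 complete the proof. ∎

**Proof of Theorem 3.5.** By passing to subsequences, we may assume $\beta_n\to\beta\in[0,\infty]$.

If $\beta<\infty$, then $\lambda=\infty$, and it suffices to show that $\hat\alpha_{\sqrt\tau}/\hat\alpha_\tau$ has a limit greater than one. For $\beta=0$ the limit is $2^\gamma$. For $\beta>0$, the densities (12) with parameters $2\beta$ and $\beta$ cross exactly once, and the former is larger near zero. Since $t^{-\gamma}$ is strictly decreasing, (11) gives the claim.

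Now let $\beta=\infty$. We prove the following Sommerfeld-type expansion:
$$
\tilde\alpha_{\sqrt\tau}-\tilde\alpha_\tau=\frac1K\sum_i(p_i'-p_i)(y_i-y_{k-K})=\Big\{\frac{\pi^2}8+o_{\Pr}(1)\Big\}\frac{\gamma a}{\beta_n^2}. \tag{16}
$$
The first equality holds by (3). By Lemma A.6, $|p_i'-p_i|\le Ce^{-|t_i|/2}$. The variables $F_h(y_i)$ are uniform order statistics. By (A2), (A4) and Karamata's theorem,
$$
f_h(ua)\sim u^{-1-1/\gamma}\frac{K}{k\gamma a}
$$
locally uniformly in $u>0$. Fix $L>1$ and split the sum in (16) into three ranges.

*The range $|t_i|\le L$.* Uniformly here, $y_i/a\to1$ in probability and $F_h(y_i)-F_h(y_{k-K})=\{t_i+o_{\Pr}(1)\}D/k$. Thus $y_i-y_{k-K}=\{t_i+o_{\Pr}(1)\}\gamma a/\beta_n$. After division by $\gamma a\beta_n^{-2}$, the contribution converges to $\int_{-L}^Lt\{\psi(2t)-\psi(t)\}\,dt$. As $L\to\infty$, this tends to
$$
2\Big(1-\frac14\Big)\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}8 .
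$$

*The range $L<|t_i|\le\beta_n/2$.* With probability tending to one, these responses and $y_{k-K}$ all lie in $[a/2,2a]$. On that event,
$$
|y_i-y_{k-K}|\le C\frac{ka}K\,|F_h(y_i)-F_h(y_{k-K})|,
$$
and the right side has mean at most $Ca|t_i|/\beta_n$. On that event, the contribution therefore has mean absolute value at most $Ca\beta_n^{-2}\int_{L-1}^\infty te^{-t/2}dt$.

*The range $|t_i|>\beta_n/2$.* The indices with $t_i>0$ contribute $O_{\Pr}(ae^{-\beta_n/4})$, by Lemma A.7. For $t_i<0$, use $|y_i-y_{k-K}|\le|y_{k-K}|+y_i^-$. Chebyshev's sum inequality, applied to $e^{t_i/2}$ and $y_i^-$, gives the same bound. This is $o_{\Pr}(a\beta_n^{-2})$.

Letting $L\to\infty$ proves (16). Since $\beta_n=K/D$, Theorem 3.4 now gives
$$
\frac{\sqrt D}{as}\big(\hat\alpha_{\sqrt\tau}-\hat\alpha_\tau\big)=\Big\{\frac{\pi^2\gamma}{8s}+o_{\Pr}(1)\Big\}\Big(\frac D{K^{4/5}}\Big)^{5/2}+\zeta_n,\qquad \zeta_n\xrightarrow{d}\mathcal N\Big(0,\,3-\frac8\pi\Big).
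$$
The result follows from $\gamma/s=(1-\gamma)\sqrt{1-2\gamma}$. ∎

**Proof of Theorem 3.6.** The weights $w_i^*$ satisfy (3) with $p_i=p_i^*$. They are admissible, because $N\ge(1-\beta_n)K$ and $\sum_iw_i^*\le N/(1-\beta_n)^2$.

For fixed $\tau$, the densities $(k/K)p^*_{\lceil kt\rceil}$ converge boundedly to $J_\tau$, and we conclude as in the proof of Theorem 3.2. For $\tau\to1$, Lemma A.7 applies with $m=D$, $c_i=Dp_i^*/K$ and $c_\infty(t)=e^{-t}$. Theorem 3.1 and (1) give the result. ∎
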